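# Design of continuous-time recurrent neural networks with piecewise-linear activation function for prescribed sequences of bipolar vectors is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a continuous-time recurrent neural network (RNN) with the saturated-linear activation function and without inputs or hidden neurons. When all self-connections equal 2, a known system of linear inequalities is sufficient for the RNN to generate a prescribed sequence of bipolar vectors in which one entry changes at a time. We show how far such a result can be improved. From any finite system of strict integer polynomial inequalities in positive unknowns, we construct in polynomial time a periodic sequence such that certain weight ratios of the generating RNNs range exactly over the solutions of the system. Deciding whether a sequence can be generated with self-connections 2 is then shown to be complete for the existential theory of the reals, and hence NP-hard. Hardness persists if the self-connections are free and only one trajectory has to follow the sequence. We also obtain realizable sequences, of length linear in the number of neurons, that require doubly exponential weight ratios or have exponentially many connected components of solutions.

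*Keywords:* Recurrent neural network, Piecewise-linear activation function, Bipolar vector, Existential theory of the reals, Lower bound

## 1. Introduction

Recurrent neural networks (RNNs) serve as associative memories (Hopfield, 1984), analog processors (Chua & Yang, 1988) and pattern generators (Ijspeert, 2008). A basic task in these applications is to choose the weights so that the output passes through given patterns in a given order.

Many constructive results on this task are available. Amari (1972) studied the storage of pattern sequences in discrete-time threshold networks. Muscinelli et al. (2017) constructed discrete-time networks whose orbit contains all patterns. Yoneyama et al. (2001) used linear programming to design continuous-time limit cycle generators. Ashwin and Postlethwaite (2021) realized directed graphs as excitable networks of a continuous-time RNN with one neuron per vertex. Closest to the present work, Takahashi et al. (2023) considered the saturated-linear model with all self-connections equal to 2. They derived linear inequalities that suffice for a given sequence to be generated, and obtained polynomial-time design methods from them. They also asked for more general conditions and design procedures, in particular without the restriction on the self-connections.

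Lower bounds for fitting weights are known mainly for feedforward networks. Blum and Rivest (1992) proved that training a three-node threshold network is NP-complete, and DasGupta et al. (1995) obtained a counterpart for a continuous activation function. Abrahamsen et al. (2021) proved that training is complete for ∃ℝ, the class of problems reducible in polynomial time to the existential theory of the reals. This class contains NP and is contained in PSPACE (see Schaefer et al., 2024). Bertschinger et al. (2023) extended the completeness result to fully connected two-layer networks.

All of these lower bounds use hidden neurons. Without hidden neurons, the design of a discrete-time threshold network for a given sequence is a linear feasibility problem. One might therefore expect that the inequalities of Takahashi et al. can be refined into an efficient method that finds a network whenever one exists. To our knowledge, no lower bound excluding this has been published.

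In this paper, we prove such lower bounds. Our contributions are as follows. First, we show that the order in which two neurons switch imposes a nonlinear constraint on their weights, whatever the initial state and the self-connections are. Second, we use this constraint to encode any finite system of strict integer polynomial inequalities in positive unknowns in one periodic sequence (Theorem 1). Third, we give realizable sequences that need doubly exponential weight ratios, that tolerate only doubly exponentially small errors, or whose solution sets are not finite unions of convex sets (Propositions 1–3). These bounds are unconditional. Finally, we prove that the design problem of Takahashi et al. is ∃ℝ-complete, and that it stays ∃ℝ-hard when the designer may also choose the self-connections and the initial state (Theorem 2).

Theorem 1 is modeled on the universality results of Mnëv (1988) and Shor (1991) for point and line configurations. The use of repeated squaring to force long solutions follows Goodman et al. (1989). Bertschinger et al. (2023) obtain a nonlinear constraint from two output neurons that share hidden neurons. In our construction, the hidden quantity shared by two neurons is the elapsed time.

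Throughout this paper, $T+i$ denotes $T\cup\{i\}$. For $c\in\{1,2\}$ we put $\bar c=3-c$. For a vector $\boldsymbol u$ and an index set $A$ we put $u(A)=\sum_{j\in A}u_j$.

## 2. Recurrent neural network model and problem statement

The model is

$$\dot x_i=-x_i+\sum_{j=1}^n w_{ij}f(x_j)+b_i\quad(i=1,\dots,n),\qquad f(x)=\frac{|x+1|-|x-1|}{2}. \tag{1}$$

Its output is $(f(x_1),\dots,f(x_n))$. The right-hand side is globally Lipschitz, so each initial state determines a unique trajectory.

A sequence $S=\{\boldsymbol\alpha^0,\dots,\boldsymbol\alpha^m\}$ in $\{-1,1\}^n$ is *admissible* if consecutive vectors differ in exactly one entry and all vectors are distinct, except that $\boldsymbol\alpha^m=\boldsymbol\alpha^0$ is allowed. In that case $S$ is *periodic*.

A trajectory *makes the step* $\boldsymbol\alpha\to\boldsymbol\alpha'$ if its output stays at $\boldsymbol\alpha$ for a finite time, possibly zero, and then moves within the open segment between the two vectors until it reaches $\boldsymbol\alpha'$ in finite time. We call these two phases the *wait* and the *transition*. A trajectory *follows* $S$ if it starts with output $\boldsymbol\alpha^0$ and makes the $m$ steps of $S$ in succession. An RNN *generates* $S$ if every trajectory starting with output $\boldsymbol\alpha^0$ follows $S$. We define

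$$\begin{aligned}
\mathcal G(S)&=\{(\boldsymbol W,\boldsymbol b)\mid w_{ii}=2\text{ for all }i\text{, and the RNN generates }S\},\\
\mathcal F(S)&=\{(\boldsymbol W,\boldsymbol b)\mid \text{at least one trajectory follows }S\}.
\end{aligned}$$

The decision version of the problem posed by Takahashi et al. (2023) is the following.

**Problem 1.** Given an admissible sequence $S$, decide whether $\mathcal G(S)\neq\emptyset$.

The diagonal of $\boldsymbol W$ is unrestricted in $\mathcal F(S)$. If we relax Problem 1 by freeing the diagonal, or by requiring success only for some nonempty set of initial states, the set of solutions lies between $\mathcal G(S)$ and $\mathcal F(S)$. Our lower bounds therefore cover these variants as well.

## 3. Analysis

We identify a bipolar vector with the set $T$ of neurons whose entry is $+1$, and call $T$ a *pattern*. Neurons in $T$ are *on* and the others are *off*. Put $z_i=(x_i+1)/2$ and $s_i=(f(x_i)+1)/2$, so that $s_i$ is $z_i$ clipped to $[0,1]$. Then (1) becomes

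$$\dot z_i=-z_i+w_{ii}s_i-V_i(\boldsymbol s),\qquad V_i(\boldsymbol s)=\frac12\Big(\sum_{j=1}^n w_{ij}-b_i-1\Big)-\sum_{j\ne i}w_{ij}s_j. \tag{2}$$

For a fixed diagonal, choosing $(\boldsymbol W,\boldsymbol b)$ is the same as choosing affine functions $V_i$ that do not depend on $s_i$. We write $V_i(T)$ for the value at the indicator vector of $T$. Thus $V_i(T+j)=V_i(T)-w_{ij}$ for $j\notin T+i$.

### 3.1. Arbitrary self-connections

The first lemma gives the linear information carried by one step.

**Lemma 1.** *Let $i\notin T$. If a trajectory makes the step $T\to T+i$, then $V_i(T)<0$. If a trajectory makes the step $T+i\to T$, then $V_i(T)>\max\{0,w_{ii}-1\}$.*

**Proof.** During the transition, including its endpoints, $z_i$ is a nonconstant solution of $\dot z=(w_{ii}-1)z-V_i(T)$. The derivative of such a solution never vanishes. It is therefore positive in the first case and negative in the second. Evaluating it at $z=0$ and $z=1$ gives the claims. □

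The next lemma is the source of all nonlinearity in this paper.

**Lemma 2.** *Let $c\in\{1,2\}$, and let $1,2,\tau$ be distinct neurons outside a pattern $R$. If a trajectory makes the successive steps*

$$R+\bar c\ \to\ R\ \to\ R+\tau\ \to\ R+\tau+c,$$

*then there is $\lambda\in(0,1)$ such that $V_c(R)\le\lambda w_{c\tau}$ and $V_{\bar c}(R)\ge\lambda w_{\bar c\tau}$.*

**Proof.** Let the first transition end at time $0$, and let the last one begin at time $t^*>0$. Then

$$z_{\bar c}(0)=0\ge z_c(0),\qquad z_c(t^*)=0\ge z_{\bar c}(t^*).$$

On $[0,t^*]$ we have $\dot z_i=-z_i-V_i(R)+w_{i\tau}s_\tau(t)$ for $i=1,2$. Hence

$$e^{t^*}z_i(t^*)-z_i(0)=(e^{t^*}-1)\big(\lambda w_{i\tau}-V_i(R)\big),\qquad \lambda=\frac{\int_0^{t^*}e^ts_\tau(t)\,dt}{e^{t^*}-1}.$$

The left-hand side is nonnegative for $i=c$ and nonpositive for $i=\bar c$. Since $s_\tau$ moves continuously from 0 to 1, we have $0<\lambda<1$. □

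The value of $\lambda$ depends on the trajectory, but it is the same for both neurons.

### 3.2. Self-connections equal to 2

Assume now that $w_{ii}=2$ for all $i$. At a pattern $T$, define the *depth* $y_i\geq0$ and the *slack* $g_i(T)$ of neuron $i$ by

$$(y_i,\ g_i(T))=\begin{cases}(-z_i,\ V_i(T)),&i\notin T,\\ (z_i-1,\ 1-V_i(T)),&i\in T.\end{cases}$$

For a step $T\to T'$ that flips neuron $j$, put $\gamma=-g_j(T)$ and

$$\psi_i(r)=r(1-r)g_i(T)+\frac{r^2}{2}\big(g_i(T)+g_i(T')\big)\qquad(i\neq j).$$

The following lemma rests on the explicit integration used by Takahashi et al. (2023, Lemmas 9 and 11).

**Lemma 3.** *A trajectory starting at $T$ with depths $\boldsymbol y$ makes the step $T\to T'$ if and only if $\gamma>0$ and, for all $i\neq j$,*

$$\gamma\tilde y_i+\min_{0\le r\le1}\psi_i(r)\ge0,\qquad\text{where }\ \tilde y_i=\frac{\gamma y_i+g_i(T)y_j}{\gamma+y_j}. \tag{3}$$

*In this case the wait lasts $\ln(1+y_j/\gamma)$, the transition lasts $\ln(1+1/\gamma)$, and the final depths are*

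$$y_j'=0,\qquad y_i'=\frac{\gamma\tilde y_i+\psi_i(1)}{\gamma+1}\quad(i\ne j). \tag{4}$$

**Proof.** By Lemma 1, $\gamma>0$ is necessary. Assume it, and integrate (2) as if all neurons other than $j$ stay saturated.

During the wait, $\dot y_i=-y_i+g_i(T)$. So $y_j$ reaches zero at time $\ln(1+y_j/\gamma)$, while each other depth moves monotonically to $\tilde y_i$. Restart the clock there, and let $r$ be the distance traveled by $s_j$. Then $\dot r=r+\gamma$, so $r=\gamma(e^t-1)$. For $i\neq j$ we have $\dot y_i=-y_i+(1-r)g_i(T)+rg_i(T')$, which gives

$$(\gamma+r)\,y_i(t)=\gamma\tilde y_i+\psi_i(r).$$

Since $\psi_i(0)=0$, inequality (3) says exactly that the computed depth of neuron $i$ is nonnegative throughout both phases. This is necessary for the step to be made. Conversely, if it holds for all $i\ne j$, the computed functions solve (2) and hence form the trajectory. □

We call neuron $i$ *regular* at the step $T\to T'$ if

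$$\begin{cases}g_i(T)<0,&\text{when }i=j,\\ g_i(T)>0\ \text{ and }\ g_i(T)+g_i(T')\ge0,&\text{when }i\ne j.\end{cases} \tag{5}$$

These are the inequalities (28)–(30) of Takahashi et al. (2023) in our coordinates. When $\gamma>0$, a regular neuron $i\neq j$ satisfies (3) for all depths. In particular, if all neurons are regular at a step, every trajectory starting at $T$ makes it. This is their sufficient condition.

## 4. Construction

### 4.1. Polynomial inequalities and determinant systems

A *strict system* consists of unknowns $\xi_1,\dots,\xi_d$, a straight-line program of additions and multiplications starting from $1,\xi_1,\dots,\xi_d$, and a list of strict inequalities between values of the program. Its *size* is the total number of unknowns, operations and inequalities. Its *solution set* $U$ consists of the points of $(0,\infty)^d$ that satisfy all the inequalities. Any finite system of strict integer polynomial inequalities in positive unknowns can be put in this form in polynomial time, by moving negative terms to the other side.

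A *determinant system* has unknowns $u_j$ indexed by two disjoint sets $J_1$ and $J_2$, and finitely many constraints

$$u(A^\ell_{11})\,u(A^\ell_{22})>u(A^\ell_{12})\,u(A^\ell_{21}), \tag{6}$$

where each $A^\ell_{ci}\subseteq J_i$ has one or two elements. We also require the following normalization.

(N) For each $c\in\{1,2\}$ and each $j\in J_c$, there is an $\ell$ with $A^\ell_{cc}=\{j\}$.

**Lemma 4.** *From a strict system of size $N$ with solution set $U$, one can construct in polynomial time a determinant system with $O(N)$ unknowns and constraints, and indices $j_0,\dots,j_d\in J_1$, such that*

$$U=\{(u_{j_1},\dots,u_{j_d})/u_{j_0}\mid \boldsymbol u\text{ is a positive solution of (6)}\}.$$

**Proof.** See Appendix A.1.

### 4.2. Blocks

Fix a determinant system. The set $\mathcal M$ of *main neurons* consists of

- neurons 1 and 2, and two offset neurons $o_1,o_2$;
- one neuron for each index in $J_1\cup J_2$;
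- for each constraint $\ell$, a context neuron $h_\ell$ and two *triggers* $\tau_{\ell1},\tau_{\ell2}$.

For each $\ell$ and $c\in\{1,2\}$, write $\tau=\tau_{\ell c}$ and

$$P=\{o_{\bar c},\tau\}\cup A^\ell_{cc},\qquad Q=\{o_{\bar c},\tau\}\cup A^\ell_{c\bar c},\qquad R=\{o_c,h_\ell\}.$$

The *blocks* are the following short sequences. There is one block (B1) for each $c$, and one block of each other type for each pair $(\ell,c)$.

$$\begin{aligned}
&\text{(B1)}&&\{o_c,c\}\to\{o_c\}\to\{o_c,\bar c\},\\
&\text{(B2)}&&P+c\to P,\\
&\text{(B3)}&&Q\to Q+\bar c,\\
&\text{(B4)}&&R+\bar c\to R\to R+\tau\to R+\tau+c.
\end{aligned}$$

Each listed pattern has at most five elements. All of them are distinct, because the part of a pattern outside $\{1,2\}$ determines its block.

### 4.3. Links

Arrange the blocks cyclically, beginning with a block (B1). We join each block to the next by a *link*.

Let $\pi_1,\dots,\pi_p\subseteq\mathcal M$ be a shortest path of single flips from the last pattern of one block to the first pattern of the next. Then $2\le p\le11$. Introduce new neurons $\rho_1,\dots,\rho_p$, called *relays*, which are used only in this link. Starting at $\pi_1$, the link proceeds as follows.

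1. Turn on $\rho_1$.
2. For $q=2,\dots,p$, turn on $\rho_q$, then turn off $\rho_{q-1}$, and then flip the main neuron in which $\pi_{q-1}$ and $\pi_q$ differ.
3. Turn off $\rho_p$.

For example, when $p=2$ the link is

$$\pi_1\to\pi_1+\rho_1\to\pi_1+\rho_1+\rho_2\to\pi_1+\rho_2\to\pi_2+\rho_2\to\pi_2.$$

The relays move like the traveling entry in Proposition 2 of Takahashi et al. (2023). They are all off during the blocks, so their weights do not enter the constraints imposed there.

Let $S$ be the concatenation of all blocks and links. The interior patterns of a link are distinct, and each contains one of its relays. Hence $S$ is admissible and periodic. By (N) and the form of the blocks, every neuron flips in $S$.

The next lemma shows that the links can be traversed with suitable weights.

**Lemma 5.** *Let $w_{ii}=2$ for all $i$. For each $i\in\mathcal M$, let $V_i$ be an affine function of the outputs of the other main neurons, such that the slack of $i$ is positive at the last pattern of every block. Then one can add relay terms to these functions, and choose functions for the relays, so that*

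1. *every main neuron is regular at every step of every link;*
2. *every relay is regular at every step of $S$;*
3. *the terms added to $V_i$ depend only on $V_i$ and $S$.*

**Proof.** See Appendix A.2.

### 4.4. Networks for the constructed sequence

We first show that one successful trajectory of any network yields a solution of (6).

**Lemma 6.** *Let $(\boldsymbol W,\boldsymbol b)\in\mathcal F(S)$, and put $u_j=-w_{cj}$ for $j\in J_c$ and $c=1,2$. Then $\boldsymbol u$ satisfies (6), and $u_j>\max\{0,w_{cc}-1\}$ for $j\in J_c$.*

**Proof.** Applying Lemma 1 to (B1) gives

$$V_c(\{o_c\})>\max\{0,w_{cc}-1\},\qquad V_{\bar c}(\{o_c\})<0\qquad(c=1,2). \tag{7}$$

Fix $\ell$, omit it from the sets $A^\ell_{ci}$, and put $D_i=-w_{ih_\ell}$. Applying Lemma 1 to (B2) and (B3) gives

$$V_c(\{o_{\bar c}\})-w_{c\tau}+u(A_{cc})>0,\qquad V_{\bar c}(\{o_{\bar c}\})-w_{\bar c\tau}+u(A_{c\bar c})<0.$$

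By (7), it follows that $w_{c\tau}<u(A_{cc})$ and $w_{\bar c\tau}>u(A_{c\bar c})$.

Next, $V_i(R)=V_i(\{o_c\})+D_i$. Applying Lemma 2 to (B4) and using (7), we obtain $\lambda_c\in(0,1)$ with

$$D_c<V_c(R)<\lambda_c\,u(A_{cc}),\qquad D_{\bar c}>V_{\bar c}(R)>\lambda_c\,u(A_{c\bar c}). \tag{8}$$

The first step of (B4) gives $V_{\bar c}(R)>0$ by Lemma 1. This holds for both values of $c$, so $D_1,D_2>0$. Therefore

$$u(A_{cc})>V_c(R)>V_c(\{o_c\})>\max\{0,w_{cc}-1\}.$$

Since $\ell$ was arbitrary, (N) gives the stated bound for every $u_j$. All quantities in (8) are now known to be positive. Multiplying the inequalities for $c=1,2$ gives

$$\lambda_1\lambda_2\,u(A_{11})u(A_{22})>D_1D_2>\lambda_1\lambda_2\,u(A_{12})u(A_{21}),$$

which proves (6). □

Conversely, every positive solution yields a network that works for all initial states with the required output.

**Lemma 7.** *For every positive solution $\boldsymbol u$ of (6), there are $\Lambda>0$ and $(\boldsymbol W,\boldsymbol b)\in\mathcal G(S)$ such that $w_{cj}=-\Lambda u_j$ for $j\in J_c$ and $c=1,2$. In this network, all neurons other than 1 and 2 are regular at every step.*

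**Proof.** See Appendix A.3.

The main theorem follows by combining Lemmas 4, 6 and 7, and noting that there are $O(N)$ blocks and links, each of bounded length.

**Theorem 1.** *From a strict system of size $N$ with solution set $U\subseteq(0,\infty)^d$, one can construct in polynomial time an admissible periodic sequence $S$ with $2n\le m=O(N)$, and neurons $j_0,\dots,j_d$, with the following properties.*

1. *Every network in $\mathcal F(S)$ satisfies $-w_{1j_0}>\max\{0,w_{11}-1\}$.*
2. *The map $\Phi(\boldsymbol W,\boldsymbol b)=(w_{1j_1},\dots,w_{1j_d})/w_{1j_0}$ satisfies*
$$\Phi(\mathcal G(S))=\Phi(\mathcal F(S))=U.$$
3. *Every point of $U$ is the image of a network in $\mathcal G(S)$ in which all but two neurons satisfy (5) at every step.*

The inequalities (5) split into $n$ independent linear problems, one for each neuron. The third statement shows that exempting only two neurons from them is enough to encode every strict system.

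## 5. Some classes of hard sequences of bipolar vectors

When the inequalities (5) are feasible, standard linear programming bounds give a rational solution of polynomial bit length. The first proposition shows that realizable sequences in general need exponentially many bits.

**Proposition 1.** *For each $N\geq1$, there are admissible periodic sequences $S$ and $S'$, with $n,m=O(N)$ and with $\mathcal G(S)$ and $\mathcal G(S')$ nonempty, such that the following hold.*

1. *Every network in $\mathcal F(S)$ has two nonzero weights whose ratio exceeds $2^{2^N}$. Every network in $\mathcal G(S)$ has a weight of absolute value greater than $2^{2^N}$.*
2. *In any network in $\mathcal F(S')$, multiplying one specified weight by $1+2^{-2^N}$ gives a network in which no trajectory follows $S'$.*

**Proof.** The number $E=2^{2^N}$ is computed from 1 by one addition and $N$ squarings. For $S$, apply Theorem 1 to $\xi_1>E$, and note that $|w_{1j_0}|>1$ when $w_{11}=2$. For $S'$, apply it to the inequalities $\xi_1>1$ and $E+1>E\xi_1$. Here $U=(1,1+1/E)$, and multiplying $w_{1j_1}$ by $1+1/E$ moves $\Phi$ out of $U$. □

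Thus no polynomial-time method that writes the weights as fractions of binary integers can succeed on all realizable sequences. The second statement limits the robustness that any extension of margin maximization can guarantee.

The next two propositions concern the shape of the solution set, which is convex in the case of (5).

**Proposition 2.** *For each $N\geq1$, there is an admissible periodic sequence $S$ with $n,m=O(N)$ such that every set between $\mathcal G(S)$ and $\mathcal F(S)$ has at least $2^N$ connected components.*

**Proof.** Apply Theorem 1 to $\xi_i^2+2>3\xi_i$ for $i=1,\dots,N$. The continuous map $\Phi$ sends the set in question onto $U=((0,1)\cup(2,\infty))^N$, which has $2^N$ components. □

**Proposition 3.** *There is an admissible periodic sequence $S$ such that no set between $\mathcal G(S)$ and $\mathcal F(S)$ is a finite union of convex sets.*

**Proof.** Apply Theorem 1 to $\xi_1^2>\xi_2$. The map $\Phi$ is linear-fractional, and its denominator has constant sign on $\mathcal F(S)$. It therefore sends convex subsets of $\mathcal F(S)$ to convex subsets of $U$.

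The points $(k,k^2-1/8)$, $k=1,2,\dots$, belong to $U$. At the midpoint of two of them, $\xi_2-\xi_1^2=(k-k')^2/4-1/8>0$. So a convex subset of $U$ contains at most one of these points, and finitely many such subsets cannot cover $U$. □

Projections preserve convexity. Hence no convex program describes these sets exactly, even with finitely many auxiliary real and binary variables.

## 6. Computational complexity of the design problem

We use the following published result: deciding whether a finite conjunction of strict polynomial inequalities with integer coefficients has a real solution is ∃ℝ-complete (Matoušek, 2014; Schaefer & Štefankovič, 2017).

For the upper bound, we must remove the quantifier over all initial states in the definition of $\mathcal G(S)$. This is possible because the maps in Lemma 3 are linear-fractional, as in the switching networks of Glass and Pasternack (1978).

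**Lemma 8.** *From an admissible sequence $S$, one can construct in polynomial time an existential formula over the reals that defines $\mathcal G(S)$.*

**Proof.** See Appendix A.4.

**Theorem 2.** *Problem 1 is ∃ℝ-complete. Moreover, it is ∃ℝ-hard, and hence NP-hard, to distinguish the following two cases for an admissible periodic sequence $S$.*

1. *Some RNN with all self-connections equal to 2 generates $S$.*
2. *No trajectory of any RNN of the form (1) follows $S$.*

**Proof.** Membership in ∃ℝ follows from Lemma 8.

For hardness, take a conjunction of inequalities $p_i>0$ in real unknowns. Represent each unknown as a difference of two positive unknowns, and the constant 1 as $2-1$. Evaluate each $p_i$ while keeping every intermediate value as a formal difference $F-G$. A sum, difference or product of two formal differences takes a bounded number of additions and multiplications, and $p_i>0$ becomes $F_i>G_i$.

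This gives, in polynomial time, a strict system whose solution set $U$ is nonempty exactly when the original conjunction is solvable. By Theorem 1, $\mathcal G(S)\ne\emptyset$ if $U\neq\emptyset$, and $\mathcal F(S)=\emptyset$ if $U=\emptyset$. □

Lemma 8 also shows that the type of growth in Proposition 1 is the worst possible. A nonempty subset of $\mathbb R^\nu$ defined by a quantifier-free formula of length $\kappa$ contains a point of norm at most $2^{\kappa^{O(\nu)}}$ (Grigor'ev & Vorobjov, 1988; Schaefer & Štefankovič, 2017). Hence a nonempty $\mathcal G(S)$ always contains a network whose parameters have absolute value at most $2^{2^{\mathrm{poly}(n,m)}}$.

## 7. Conclusions

We have shown that the order of switching alone can force the weights of the RNN (1) to solve an arbitrary system of strict polynomial inequalities. The design problem of Takahashi et al. (2023) is ∃ℝ-complete. Unless P = NP, every sufficient condition for realizability that can be tested in polynomial time therefore misses some realizable sequences. Freeing the self-connections or the initial state does not change this. Without any complexity assumption, some realizable sequences require exponentially many bits of precision.

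These are worst-case results, and the number of neurons grows with the encoded system. Two questions remain open. One is whether a sequence can force polynomial equations, and thereby irrational weights. The other is whether the problem is already hard when only one neuron is exempt from (5).

## Appendix. Proofs

### A.1. Proof of Lemma 4

By replacing $v+v$ with $v+(v\cdot1)$, we may assume that the two operands of each addition are different nodes of the program.

Put indices $j_0,j_1,\dots,j_d$ into $J_1$ for the input nodes $1,\xi_1,\dots,\xi_d$. For an input node $v$, let both $v^-$ and $v^+$ denote its index. For every other node $v$, put two new indices $v^-,v^+$ into $J_1$. Write $[j]=u_j/u_{j_0}$. For each operation $v=v_1\circ v_2$, where $\circ$ is addition or multiplication, impose

$$[v^-]<[v_1^-]\circ[v_2^-],\qquad [v^+]>[v_1^+]\circ[v_2^+].$$

For each inequality $v_1>v_2$ of the strict system, impose $[v_1^-]>[v_2^+]$.

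Given a positive solution, put $\xi_i=[j_i]$. Both operations are increasing on positive numbers, so $[v^-]\le v(\boldsymbol\xi)\le[v^+]$ by induction. Hence $\boldsymbol\xi\in U$. Conversely, given $\boldsymbol\xi\in U$, set $u_{j_0}=1$, $u_{j_i}=\xi_i$ and, recursively,

$$[v^\pm]=(1\pm\epsilon)\big([v_1^\pm]\circ[v_2^\pm]\big).$$

By continuity, this is a positive solution for small $\epsilon>0$.

After multiplication by $u_{j_0}^2$, each imposed inequality has the form $u(A)u(B)>u(C)u(D)$, where the four sets are subsets of $J_1$ with one or two elements. Add two new indices $q,q'$ to $J_2$ and replace this inequality by

$$u(A)u_{q'}>u_q\,u(C),\qquad u(B)u_q>u_{q'}\,u(D).$$

Both have the form (6). Together they say $u(A)/u(C)>u_q/u_{q'}>u(D)/u(B)$. So they have a positive solution $(u_q,u_{q'})$ exactly when the replaced inequality holds.

Finally, add two new indices $a_c,a_c'$ to $J_c$ for $c=1,2$. For each $c$ and each $j\in J_c$, including the new indices, add the constraint (6) with

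$$A_{cc}=A_{\bar cc}=\{j\},\qquad A_{\bar c\bar c}=\{a_{\bar c}\},\qquad A_{c\bar c}=\{a'_{\bar c}\}.$$

This ensures (N). For positive unknowns, these constraints only say that $u_{a_c}>u_{a'_c}$ for $c=1,2$, so they do not restrict the other unknowns. □

### A.2. Proof of Lemma 5

*Main neurons.* Fix $i\in\mathcal M$. Let $G>0$ be the largest absolute value of its given slack over all subsets of $\mathcal M$. In a link with path $\pi_1,\dots,\pi_p$, put

$$K_q=4^{p-q+1}G,\qquad w_{i\rho_q}=\begin{cases}K_q,&i\in\pi_q,\\-K_q,&i\notin\pi_q.\end{cases}$$

These weights satisfy the third statement. When $\rho_q$ is on, it adds $K_q$ to the slack of $i$ if the current output of $i$ agrees with $\pi_q$, and subtracts $K_q$ otherwise. Thus the slack of $i$ is

- positive at $\pi_1$, by assumption;
- at least $K_q-G\geq3G$ at $\pi_q+\rho_q$;
- at least $3K_q-G$ at $\pi_{q-1}+\rho_{q-1}+\rho_q$;
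- at least $3G$ at $\pi_{q-1}+\rho_q$, unless $i$ flips next, in which case it lies in $[-K_q-G,-K_q+G]$;
- at least $-G$ at $\pi_p$.

At the start of each step of the link, the slack is therefore negative if $i$ flips and positive otherwise. The condition on the sum of consecutive slacks follows from $3K_q-G\ge K_q+G$ and $3G\geq G$. This proves the first statement.

*Relays.* Let $T_\rho$ be the pattern just before the relay $\rho$ is turned on. Let $\delta(T)$ be the number of neurons other than $\rho$ in which $T$ differs from $T_\rho$. This is an affine function of the outputs of those neurons.

While $\rho$ is on, $\delta$ takes the successive values $0,1,\dots,\Delta$. Here $\Delta=1$ for the first relay of a link, $\Delta=2$ for the last, and $\Delta=3$ for the others. Put

$$V_\rho=\frac{4\delta-1}{4\Delta-2}.$$

Then $(4\Delta-2)g_\rho$ equals $4\delta-1$ when $\rho$ is off, and $4(\Delta-\delta)-1$ when $\rho$ is on. Since the patterns in one period of $S$ are distinct, this number is $-1$ at the two patterns where $\rho$ flips next, and at least 3 at all others. This proves the second statement. □

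### A.3. Proof of Lemma 7

We set $w_{ii}=2$ for all $i$, and choose four constants in the order $\Lambda,M,L,H$.

*Step 1: neurons 1 and 2.* By (6), for each $\ell$ we can choose $D_1^\ell,D_2^\ell>0$ such that $D^\ell_1/D^\ell_2$ is greater than $u(A^\ell_{21})/u(A^\ell_{22})$ and less than $u(A^\ell_{11})/u(A^\ell_{12})$. Scaling both down, we obtain

$$0<\frac{D^\ell_c}{u(A^\ell_{cc})}<\frac{D^\ell_{\bar c}}{u(A^\ell_{c\bar c})}<1\qquad(c=1,2). \tag{A.1}$$

For $\tau=\tau_{\ell c}$ put

$$w_{c\tau}=\Lambda u(A^\ell_{cc})-4,\qquad w_{\bar c\tau}=\Lambda u(A^\ell_{c\bar c})+4.$$

For $i=1,2$, define

$$V_i=2s_{o_i}-2s_{o_{\bar i}}+\Lambda\sum_{j\in J_i}u_js_j+\Lambda\sum_\ell D_i^\ell s_{h_\ell}-\sum_\tau w_{i\tau}s_\tau+M\Big(s_{\bar i}+\sum_{j\in J_{\bar i}}s_j\Big),$$

where $\tau$ runs over all triggers.

In the block (B4) for $(\ell,c)$, write $\omega_i=w_{i\tau}$ and $X_i=V_i(R)$. Thus $X_c=\Lambda D^\ell_c+2$ and $X_{\bar c}=\Lambda D^\ell_{\bar c}-2$. As $\Lambda\to\infty$, the ratios $X_i/\omega_i$ converge to those in (A.1), and $\omega_c-X_c\to\infty$. We can therefore fix $\Lambda$ and $\eta>0$ so that, in every block (B4), we have $1<X_i<\omega_i$ for $i=1,2$, and the times $t_i=-\ln(1-X_i/\omega_i)$ satisfy

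$$t_c>2\eta,\qquad t_c+\ln\Big(1+\frac1{\omega_c-X_c}\Big)+2\eta<t_{\bar c}. \tag{A.2}$$

Put $M=4+\max w_{i\tau}$, where the maximum is over $i\in\{1,2\}$ and all triggers. Substitution gives the following slacks.

| Block | Pattern | $g_c$ | $g_{\bar c}$ |
|---|---|---|---|
| (B1) | $\{o_c,c\}$ | $-1$ | $M-2$ |
| | $\{o_c\}$ | $2$ | $-2$ |
| | $\{o_c,\bar c\}$ | $M+2$ | $3$ |
| (B2) | $P+c$ | $-1$ | $\ge6$ |
| | $P$ | $2$ | $\ge6$ |
| (B3) | $Q$ | $\ge2$ | $-2$ |
| | $Q+\bar c$ | $\ge2$ | $3$ |
| (B4) | $R+\bar c$ | $X_c+M$ | $1-X_{\bar c}$ |
| | $R$ | $X_c$ | $X_{\bar c}$ |
| | $R+\tau$ | $X_c-\omega_c$ | $X_{\bar c}-\omega_{\bar c}$ |
| | $R+\tau+c$ | $1-X_c+\omega_c$ | $X_{\bar c}-\omega_{\bar c}+M$ |

Both slacks are positive at the end of every block. Both neurons are regular at all steps of the blocks, except possibly at the last two steps of (B4).

*Step 2: the other neurons.* The offset neurons, the context neurons and the neurons in $J_1\cup J_2$ never flip within a block. For them put $V_i=1/2$, so that their slack in the blocks is always $1/2$.

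For $\tau=\tau_{\ell c}$, with $L\ge1$ and $H\ge2L$ to be chosen, put

$$V_\tau=\frac12+L(s_{o_{\bar c}}-s_{h_\ell})+Hs_{\bar c}+(L+H)\Big(2\sum_{\tau'\ne\tau}s_{\tau'}-\sum_{j\in J_1\cup J_2}s_j\Big).$$

In its own block (B4), the successive slacks of $\tau$ are

$$H-L+\tfrac12,\qquad \tfrac12-L,\qquad L+\tfrac12,\qquad L+\tfrac12.$$

In its own blocks (B2) and (B3), $\tau$ is on, no other trigger is on, and at least one neuron of $J_1\cup J_2$ is on. So $V_\tau\le1/2$ there.

In every other block, $\tau$ is off and $s_{o_{\bar c}}\ge s_{h_\ell}$. The last bracket is also nonnegative, since neurons of $J_1\cup J_2$ are on at most two at a time, and only together with a trigger. So $V_\tau\ge1/2$ there.

Thus $\tau$ is regular at all steps of all blocks, and has positive slack at their ends. We now apply Lemma 5. All neurons other than 1 and 2 are then regular at every step of $S$. By Lemma 3, it only remains to check that the depths of neurons 1 and 2 allow the last two steps of each block (B4) to be made.

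*Step 3: the wait at $R$.* Put

$$Z=2+\max_{i=1,2}\ \max_{\boldsymbol s\in[0,1]^n}|V_i(\boldsymbol s)|,$$

where the relay terms are included. By the third statement of Lemma 5, $Z$ does not depend on $L$ or $H$. By (2), the interval $[-Z,Z]$ is positively invariant for each of $z_1$ and $z_2$. Both neurons flip in the first block of $S$. Hence $|z_1|,|z_2|\le Z$ from then on, whatever the initial state was.

Suppose that a trajectory has followed $S$ up to the pattern $R$ of a block (B4). In the step $R+\bar c\to R$ we have $\gamma=X_{\bar c}-1$. By (4), the depth of $\tau$ on arrival at $R$ is at least $(H-2L+1)/(2X_{\bar c})$. At $R$, all slacks except that of $\tau$ are positive. The wait there thus lasts at least

$$t_{\mathrm w}=\ln\Big(1+\frac{H-2L+1}{(2L-1)X_{\bar c}}\Big).$$

Take the end of this wait as time 0. During the wait, $y_i$ relaxes toward $X_i$ for $i=1,2$, and both numbers lie in $[0,Z]$. Hence $|y_i(0)-X_i|\le Ze^{-t_{\mathrm w}}$.

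*Step 4: the last two steps of (B4).* The intended output of the trigger is

$$\hat s(t)=\min\{1,(L-\tfrac12)(e^t-1)\},$$

which reaches 1 at $t_\tau=\ln(1+1/(L-\frac12))$. For $i=1,2$, let $\hat y_i$ solve

$$\dot{\hat y}_i=-\hat y_i+X_i-\omega_i\hat s(t),\qquad \hat y_i(0)=y_i(0).$$

We compare it with $Y_i(t)=X_i-\omega_i(1-e^{-t})$, which is strictly decreasing and vanishes at $t_i$. The difference $E_i=\hat y_i-Y_i$ satisfies $\dot E_i=-E_i+\omega_i(1-\hat s)$. So for all $t\ge0$,

$$|\hat y_i(t)-Y_i(t)|\le Ze^{-t_{\mathrm w}}+\omega_it_\tau.$$

The right-hand side can be made arbitrarily small by choosing first $L$ and then $H$ large. We fix them so that, in every block (B4) and for every trajectory under consideration,

$$t_\tau<\eta,\qquad \hat y_i>0\ \text{ on }[0,t_i-\eta],\qquad \hat y_i(t_i+\eta)<0\qquad(i=1,2).$$

The first zero $t^*$ of $\hat y_c$ then lies in $(t_c-\eta,t_c+\eta)$. By (A.2), $t_\tau<t^*<t_{\bar c}-\eta$. The regular neurons other than $\tau$ remain saturated, so $y_i=\hat y_i$ on $[0,t^*]$ for $i=1,2$. Hence $\tau$ completes its transition, and neuron $c$ begins its own at time $t^*$.

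This transition lasts $\ln(1+1/(\omega_c-X_c))$. By (A.2), it ends before $t_{\bar c}-\eta$. During it, the equation for $y_{\bar c}$ differs from that for $\hat y_{\bar c}$ only by the added term $Ms_c\geq0$. Thus $y_{\bar c}\ge\hat y_{\bar c}>0$, and both steps are made.

By induction over the steps, every trajectory starting at the first pattern follows $S$. □

### A.4. Proof of Lemma 8

Impose $w_{ii}=2$ for all $i$. The initial states with output $\boldsymbol\alpha^0$ are parametrized by their depths $\boldsymbol y^0\in[0,\infty)^n$.

Suppose that all trajectories from these states make the first $k$ steps. Suppose also that their resulting depths are $y_i=a_i(\boldsymbol y^0)/a_0(\boldsymbol y^0)$, where $a_0,\dots,a_n$ are affine and $a_0>0$ on the orthant. For $k=0$, this holds with $a_0=1$ and $a_i=y_i^0$.

For the next step $T\to T'$, which flips $j$, we first require $\gamma>0$. Then

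$$\tilde y_i=\frac{\gamma a_i+g_i(T)a_j}{\gamma a_0+a_j},$$

and the denominator is positive on the orthant because $a_j\geq0$ there. With $g=g_i(T)$ and $g'=g_i(T')$, the minimum in (3) is

$$\mu_i=\begin{cases}-\dfrac{g^2}{2(g'-g)},&g<0<g',\\[2mm] \min\{0,(g+g')/2\},&\text{otherwise.}\end{cases}$$

By Lemma 3, all trajectories make this step exactly when the affine functions

$$\gamma\big(\gamma a_i+g_i(T)a_j\big)+\mu_i(\gamma a_0+a_j),\qquad i\ne j,$$

are nonnegative on $[0,\infty)^n$. This holds exactly when all their coefficients, including the constant terms, are nonnegative. By (4), the new depths again have the assumed form, with

$$a_0'=(\gamma+1)(\gamma a_0+a_j),\qquad a_j'=0,\qquad a_i'=\gamma\big(\gamma a_i+g_i(T)a_j\big)+\psi_i(1)(\gamma a_0+a_j).$$

Introduce an existentially quantified variable for each slack, each $\mu_i$ and each coefficient at each step. The defining relations and sign conditions above form a formula of polynomial length in $O(mn^2)$ variables, and this formula defines $\mathcal G(S)$. □

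## References

Abrahamsen, M., Kleist, L., & Miltzow, T. (2021). Training neural networks is ∃ℝ-complete. In *Advances in Neural Information Processing Systems 34*.

Amari, S. (1972). Learning patterns and pattern sequences by self-organizing nets of threshold elements. *IEEE Transactions on Computers*, C-21(11), 1197–1206.

Ashwin, P., & Postlethwaite, C. (2021). Excitable networks for finite state computation with continuous time recurrent neural networks. *Biological Cybernetics*, 115, 519–538.

Bertschinger, D., Hertrich, C., Jungeblut, P., Miltzow, T., & Weber, S. (2023). Training fully connected neural networks is ∃ℝ-complete. In *Advances in Neural Information Processing Systems 36*.

Blum, A. L., & Rivest, R. L. (1992). Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1), 117–127.

Chua, L. O., & Yang, L. (1988). Cellular neural networks: Theory. *IEEE Transactions on Circuits and Systems*, 35(10), 1257–1272.

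DasGupta, B., Siegelmann, H. T., & Sontag, E. (1995). On the complexity of training neural networks with continuous activation functions. *IEEE Transactions on Neural Networks*, 6(6), 1490–1504.

Glass, L., & Pasternack, J. S. (1978). Stable oscillations in mathematical models of biological control systems. *Journal of Mathematical Biology*, 6, 207–223.

Goodman, J. E., Pollack, R., & Sturmfels, B. (1989). Coordinate representation of order types requires exponential storage. In *Proceedings of the 21st ACM Symposium on Theory of Computing* (pp. 405–410).

Grigor'ev, D. Yu., & Vorobjov, N. N. (1988). Solving systems of polynomial inequalities in subexponential time. *Journal of Symbolic Computation*, 5, 37–64.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences*, 81(10), 3088–3092.

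Ijspeert, A. J. (2008). Central pattern generators for locomotion control in animals and robots: A review. *Neural Networks*, 21(4), 642–653.

Matoušek, J. (2014). Intersection graphs of segments and ∃ℝ. arXiv:1406.2636.

Mnëv, N. E. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Lecture Notes in Mathematics 1346* (pp. 527–543). Springer.

Muscinelli, S. P., Gerstner, W., & Brea, J. (2017). Exponentially long orbits in Hopfield neural networks. *Neural Computation*, 29(2), 464–484.

Schaefer, M., Cardinal, J., & Miltzow, T. (2024). The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006.

Schaefer, M., & Štefankovič, D. (2017). Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60, 172–193.

Shor, P. W. (1991). Stretchability of pseudolines is NP-hard. In *Applied Geometry and Discrete Mathematics* (pp. 531–554). American Mathematical Society.

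Takahashi, N., Yamakawa, T., Minetoma, Y., Nishi, T., & Migita, T. (2023). Design of continuous-time recurrent neural networks with piecewise-linear activation function for generation of prescribed sequences of bipolar vectors. *Neural Networks*, 164, 588–605.

Yoneyama, T., Ninomiya, H., & Asai, H. (2001). Design method of neural networks for limit cycle generator by linear programming. *IEICE Transactions on Fundamentals of Electronics, Communications and Computer Sciences*, 84(2), 688–692.
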